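\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Fpm}{\{-1,+1\}}
\newcommand{\eps}{\varepsilon}

\title{Two-level designs whose $J$-characteristics vanish\\ at arbitrary odd orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how small a two-level design on $n$ factors can be if it is not a
foldover and its $J$-characteristics vanish at a prescribed set of $L$ odd
orders. We reduce this problem exactly to permutation-invariant signed designs,
and determine the least number of distinct runs within a factor of $8$ for
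every $n$ and every set of orders. If the orders are at most $n/2$, then at
least $4^L$ runs are needed, with equality only for $1,3,\dots,2L-1$. In the
same range we find the divisor forced on the remaining odd characteristics,
exactly for $L\le6$ and within a factor of $(L+1)/2$ otherwise. As an
application, a strength-three even--odd design with at least $19$ factors and
$J_7\equiv0$ has at least $256$ runs, with no assumption on $J_5$. For fixed
$L\ge1$ and orders at distance at least $(L+1)\log_2n$ from $0$ and $n$, the
smallest strength-three even--odd design has $\Theta(n^{L+1})$ runs.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} two-level designs; $J$-characteristics; foldover
designs; even--odd designs; Krawtchouk polynomials; minimum support.

\smallskip
\noindent\textbf{MSC 2020:} 05B15 (primary); 62K15, 05E30 (secondary).

\section{Introduction}

Let $f(x)$ be the number of times that $x\in\Fpm^n$ occurs among the $N$ runs
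of a two-level design. For a set of factors $s\subseteq[n]=\{1,\dots,n\}$, the
signed \emph{$J$-characteristic}~\cite{DengTang} of order $|s|$ is
\[
  j_f(s)=\sum_x f(x)\chi_s(x),\qquad \chi_s(x)=\prod_{i\in s}x_i .
\]
The notation $J_q\equiv0$ means that all characteristics of order $q$ are zero,
and strength $t$ means that this holds for $1\le q\le t$. The design is a
\emph{foldover} if $f(-x)=f(x)$ for all $x$, or equivalently if $J_q\equiv0$
for all odd $q$. It is \emph{even--odd} if $J_q\not\equiv0$ for some odd $q$
and for some even $q>0$.

Eendebak~\cite{Eendebak} showed that if the orders $1,3,\dots,2L-1$ vanish,
then $4^L$ divides the characteristics of order $2L+1$. He deduced that such a
design is a foldover or has at least $4^L$ runs, which for $L=4$ proves a
conjecture of Eendebak, Schoen, Vazquez and Goos~\cite{ESVG}. The argument
projects onto a smallest odd set with a nonzero characteristic, so it cannot
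use any vanishing order beyond the first nonvanishing one.

We ask whether it matters \emph{which} odd orders vanish. Throughout, $Q$ is a
set of $L$ odd orders in $[n]$ that omits at least one odd order. Call a design
\emph{$Q$-free} if it is not a foldover and $J_q\equiv0$ for all $q\in Q$. Let
$N(n,Q)$ and $D(n,Q)$ be the least number of runs, and of distinct runs, in a
$Q$-free design. An integer $k\ge0$ is \emph{admissible} if the interval
$[k,n-k]$ contains an odd order outside $Q$. Put
\begin{equation}\label{eq:B}
  L_k=|Q\cap[k,n-k]|,\qquad
  B(n,Q)=\min_{k\text{ admissible}}\ 2^k\sum_{v=0}^{L_k}\binom{n-2k}{v}.
\end{equation}

The closest earlier work is that of Valyuzhenich~\cite{Val21,Val23}. He showed
that a nonzero function on the cube whose nonvanishing orders lie in an
\emph{interval} $[a,b]$ has at least $\max(2^a,2^{n-b})$ nonzero values, and he
classified the extremal functions. Our method handles arbitrary sets of orders.
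Non-consecutive orders also occur in harmonic index designs~\cite{ZBBIK} and in
work on sparse polynomials with nonnegative coefficients that vanish on a
slice~\cite{HI}. In those settings foldovers are allowed, and two mirror-image
runs already make every odd order vanish.

\paragraph{Main results.}
\begin{enumerate}[nosep]
\item (Theorems~\ref{thm:red} and~\ref{thm:size}) Both minima reduce exactly to
  permutation-invariant signed designs. For all $n$ and $Q$,
  \[ \tfrac18B(n,Q)\le D(n,Q)\le B(n,Q). \]
\item (Corollary~\ref{cor:any}) A $Q$-free design has at least $2^L$ distinct
  runs. If $Q\subseteq[1,n/2]$ it has at least $4^L$, with equality only if
  $Q=\{1,3,\dots,2L-1\}$.
\item (Corollary~\ref{cor:main}) A strength-$3$ design that is not a foldover
  and has $J_q\equiv0$ for one odd $q$ with $7\le q\le n/2$ satisfies
  $N\ge\min\{2^{q+1},32(n-q-4)\}$.
\item (Theorem~\ref{thm:oa}) For fixed $L\ge1$ and orders at distance at least
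  $(L+1)\log_2n$ from $0$ and $n$, the smallest $Q$-free even--odd design of
  strength $3$ has $\Theta(n^{L+1})$ runs.
\item (Theorem~\ref{thm:div}) For $Q\subseteq[1,n/2]$, an explicit formula
  gives the divisor forced at each other odd order. It is exact for $L\le6$ and
  within a factor of $(L+1)/2$ otherwise.
\end{enumerate}

\section{Preliminaries}

A \emph{signed design} is any function $f:\Fpm^n\to\mathbb Z$; we allow $n=0$.
Its characteristics are defined as above, and they determine it through the
inversion formula $2^nf(x)=\sum_sj_f(s)\chi_s(x)$. The condition $J_q\equiv0$
is vacuous for $q\notin[0,n]$. Let $\|f\|_0$ be the size of the support of $f$
and let $\|f\|_1=\sum_x|f(x)|$. A statement about $\|f\|$ holds for either
choice. The \emph{weight} of $x$ is its number of entries $-1$. The lemmas in
this section are standard.

\begin{lemma}[Odd part]\label{lem:odd}
Let $f$ be a signed design and let $g(x)=f(x)-f(-x)$ be its \emph{odd part}.
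Then $\|g\|\le2\|f\|$, and $j_g(s)$ equals $2j_f(s)$ for odd $|s|$ and $0$ for
even $|s|$. Conversely, a signed design $g$ whose even characteristics all
vanish is the odd part of the design $\max(g,0)$, which has size $\|g\|/2$.
\end{lemma}

\begin{proof}
The first part follows from $\chi_s(-x)=(-1)^{|s|}\chi_s(x)$. In the second,
inversion gives $g(-x)=-g(x)$.
\end{proof}

In particular, any signed design can be replaced by a design that is no larger
and has the same odd characteristics.

\begin{lemma}[Trade bound; cf.~\cite{FranklPach}]\label{lem:trade}
A nonzero signed design with $J_q\equiv0$ for $0\le q<t$ has $\|f\|_0\ge2^t$.
\end{lemma}

\begin{proof}
For $t\ge1$ the values of $f$ sum to zero, so two points of the support differ
in some factor $a$. The restrictions of $f$ to $x_a=\pm1$ are nonzero. Their
characteristics $\frac12(j_f(u)\pm j_f(u\cup\{a\}))$ vanish for $|u|<t-1$, and
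induction applies to both.
\end{proof}

A signed design $h$ on $m$ factors is \emph{symmetric} if $h(z)=c_v$ depends
only on the weight $v$ of $z$. Equivalently, $j_h(u)$ depends only on $|u|$. In
that case $j_h(u)=\sum_vc_vK_v(|u|)$, where the Krawtchouk polynomial $K_v(r)$
is the coefficient of $X^v$ in $(1-X)^r(1+X)^{m-r}$. It has degree exactly $v$
in $r$, and $K_{m-v}(r)=(-1)^rK_v(r)$ for $r=0,\dots,m$; see
\cite[Ch.~5]{MS}.

\begin{lemma}[Symmetric designs]\label{lem:sym}
Let $h\ne0$ be a symmetric signed design on $m$ factors. Suppose that
$J_r\equiv0$ for all $r$ of one parity and for $\ell$ orders $r\in[0,m]$ of the
other parity. Let $w$ be the largest weight at most $m/2$ with $c_w\ne0$. Then
\[
  w\ge\ell,\qquad \|h\|_0\ge\binom mw,\qquad\text{and}\qquad
  \|h\|_0\ge2\binom mw\ \text{ if }w<m/2 .
\]
If all even orders vanish, then $w<m/2$.
\end{lemma}

\begin{proof}
Let $r$ have the second parity. Inversion gives $h(-z)=(-1)^rh(z)$, that is,
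$c_{m-v}=(-1)^rc_v$. This shows that $w$ exists and proves every assertion
except $w\ge\ell$. For $|u|=r$ it also gives
\begin{equation}\label{eq:kraw}
  j_h(u)=2\sum_{v<m/2}c_vK_v(r)+c_{m/2}K_{m/2}(r),
\end{equation}
where the last term is absent for odd $m$. The right side is a polynomial in
$r$ of degree exactly $w$, and it has $\ell$ distinct roots.
\end{proof}

\section{The reduction theorem}

Let $d(x_1,x_2)=(x_1-x_2)/2$. Then $\|d\|=2$, and the only nonzero
characteristics of $d$ are $j_d(\{1\})=2$ and $j_d(\{2\})=-2$. Sizes and
characteristics multiply under the product $(f\otimes f')(x,x')=f(x)f'(x')$.
Hence a product with $d$ adds two factors, doubles the size, and raises every
nonvanishing order by one. Such products appear among the extremal functions
of~\cite{Val23}, and differences over two coordinates were used for Johnson
graphs in~\cite{VMV}. We use the difference and the sum together. Either one of
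them is nonzero and at most half the size, or the design is symmetric up to
level switches.

\begin{theorem}[Reduction to symmetric designs]\label{thm:red}
Let $Z$ be any set of integers, and let $f\ne0$ be a signed design on $n$
factors with $J_q\equiv0$ for all $q\in Z$. Then there are $k\ge0$, a set $S$
of $n-2k$ factors, and a symmetric signed design $h\ne0$ on $S$ such that
\[
  h\text{ has }J_{q-k}\equiv0\text{ for all }q\in Z,\qquad \|f\|\ge2^k\|h\| .
\]
After switching the levels of some factors of $f$, every point in the support
of $h$ is the restriction to $S$ of a point in the support of $f$.
\end{theorem}

\begin{proof}
We use induction on $n$. For $n\le1$ every signed design is symmetric. Let
$n\ge2$. For two factors $a,b$, written as the first two arguments, and for
$\eps=\pm1$, define a signed design on the other factors by
\[
  f_{ab}^\eps(z)=f(1,\eps,z)-f(-1,-\eps,z).
\]
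The two choices of $\eps$ use disjoint parts of the cube, so
$\|f_{ab}^{+}\|+\|f_{ab}^{-}\|\le\|f\|$. Summing
$\frac12(x_a+\eps x_b)\chi_u(x)f(x)$ over $x$ gives
\begin{equation}\label{eq:split}
  j_{f_{ab}^\eps}(u)=\tfrac12\bigl(j_f(u\cup\{a\})+\eps\,j_f(u\cup\{b\})\bigr),
  \qquad u\subseteq[n]\setminus\{a,b\}.
\end{equation}
Thus both pieces have $J_{q-1}\equiv0$ for $q\in Z$. If both are nonzero for
some pair $a,b$, apply the induction hypothesis to the smaller piece. Its size
is at most $\|f\|/2$, and its support lies in the projection of the support
of $f$, so the theorem follows.

Otherwise \eqref{eq:split} gives, for each pair, a sign $\eta_{ab}=\eta_{ba}$
such that
\begin{equation}\label{eq:eta}
  j_f(u\cup\{a\})=\eta_{ab}\,j_f(u\cup\{b\})
  \quad\text{for all }u\subseteq[n]\setminus\{a,b\}.
\end{equation}
So $|j_f(s)|$ depends only on $|s|$. If it is zero whenever $0<|s|<n$, then $f$
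is symmetric. Suppose that it is nonzero for some order $r$ with $0<r<n$.
Given three distinct factors $a,b,c$, choose an $r$-set containing one or two
of them. Three exchanges, one for each pair of these factors, return this set
to itself. Hence \eqref{eq:eta} gives $\eta_{ab}\eta_{bc}\eta_{ca}=1$. It
follows that $\eta_{ab}=\sigma_a\sigma_b$, where $\sigma_1=1$ and
$\sigma_a=\eta_{1a}$ for $a>1$.

Switch the levels of the factors with $\sigma_a=-1$. This multiplies $j_f(s)$
by $\chi_s(\sigma)$ and turns every sign in \eqref{eq:eta} into $+1$. The
switched design is symmetric, and we take it as $h$, with $k=0$.
\end{proof}

Call $(k,h)$ a \emph{reduced pair} if $h\ne0$ is a symmetric signed design on
$m=n-2k$ factors with $J_r\equiv0$ whenever $r+k$ is even or lies in $Q$. For
such a pair $k$ is admissible, and Lemma~\ref{lem:sym} gives
\begin{equation}\label{eq:w}
  L_k\le w\le m/2,\qquad\text{with $w<m/2$ if $k$ is even.}
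\end{equation}
From now on $m$ and $w$ have this meaning.

\begin{corollary}[Exact reduction]\label{cor:red}
$D(n,Q)$ and $N(n,Q)$ are the minima of $2^{k-1}\|h\|_0$ and $2^{k-1}\|h\|_1$,
respectively, over all reduced pairs.
\end{corollary}

\begin{proof}
For the lower bounds, apply Theorem~\ref{thm:red} to the odd part of a $Q$-free
design, with $Z$ consisting of $Q$ and the even integers. For the upper bounds,
apply the converse in Lemma~\ref{lem:odd} to $d^{\otimes k}\otimes h$.
\end{proof}

\section{The size theorem}

Write $V(m,\ell)=\sum_{v\le\ell}\binom mv$. The admissible integers form an
interval starting at $0$. Each satisfies $L_k\le(n-2k)/2$, because $[k,n-k]$
contains at most $(n-2k)/2+1$ orders of a given parity.

\begin{lemma}[Construction]\label{lem:con}
For each admissible $k$ there is a $Q$-free design with at most
$2^kV(n-2k,L_k)$ distinct runs and at most
$2^k\prod_{q\in Q\cap[k,n-k]}(n-2k+|n-2q|)$ runs.
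\end{lemma}

\begin{proof}
Let $m=n-2k$. For $q\in Q\cap[k,n-k]$, let $h_q$ take the value $2q-n$ at the
point of weight $0$ in $\Fpm^m$, the value $1$ at each point of weight $1$, and
$0$ elsewhere. Then $j_{h_q}(u)=2(q-k-|u|)$. Let $h$ be the convolution of the
$h_q$ over the group $\Fpm^m$. It is supported on weights at most $L_k$, and
$\|h\|_1\le\prod_q\|h_q\|_1$.

The characteristic of $d^{\otimes k}\otimes h$ at $s$ is
$\pm2^k\prod_q2(q-|s|)$ if $s$ contains exactly one factor from each of the $k$
pairs, and it is zero otherwise. The nonvanishing orders are therefore exactly
those in $[k,n-k]\setminus Q$. One of them is odd, so Lemma~\ref{lem:odd} gives
the required design.
\end{proof}

\begin{theorem}[Size for an arbitrary set of orders]\label{thm:size}
With $B=B(n,Q)$ as in \eqref{eq:B},
\[
  B/8\le D(n,Q)\le B,\qquad D(n,Q)\le N(n,Q)\le(2L)^LB .
\]
\end{theorem}

\begin{proof}
The upper bounds follow from Lemma~\ref{lem:con}, since $|n-2q|\le m$ there and
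$(2m)^\ell\le(2\ell)^\ell\binom m\ell$, with $0^0=1$. By
Corollary~\ref{cor:red}, it remains to prove that every reduced pair satisfies
\begin{equation}\label{eq:goal}
  B\le2^{k+2}\|h\|_0 .
\end{equation}
We know that $B\le2^kV(m,w)$ and $\|h\|_0\ge\binom mw$. Put
$R_m=2^m/\binom m{\lfloor m/2\rfloor}$. This is nondecreasing in $m$ and at
most $m+1$. By log-concavity $V(m,\ell)/\binom m\ell$ is nondecreasing in
$\ell$, so
\begin{equation}\label{eq:R}
  V(m,\ell)\le R_m\binom m\ell\qquad(\ell\le m/2).
\end{equation}
Let $k+\rho$ be the largest admissible integer.

\emph{Case 1: $m\le4$ or $w\le3m/7$.} If $m\le4$, then $R_m\le4$. If
$w\le3m/7$, then $\binom m{v-1}\le\frac34\binom mv$ for $v\le w$. Either way
$V(m,w)\le4\binom mw$, and \eqref{eq:goal} follows.

\emph{Case 2: $m\ge5$ and $\rho\le R_m/4$.} If $h$ has $J_r\not\equiv0$, then
$k+\min(r,m-r)$ is admissible, so $\min(r,m-r)\le\rho$. By inversion, $c_v$ is
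a linear combination of the functions $K_r(v)$ and
$K_{m-r}(v)=(-1)^vK_r(v)$ with $r\le\rho$. On each parity class of weights,
$c_v$ therefore agrees with a polynomial of degree at most $\rho$. On a class
where $c_v$ is not identically zero, it vanishes at no more than $\rho$
weights. Hence
\[
  \|h\|_0\ge2^{m-1}-\rho\,2^m/R_m\ge2^{m-2},
\]
and \eqref{eq:goal} follows from $B\le2^{k+m}$.

\emph{Case 3: $m\ge5$, $w>3m/7$ and $\rho>R_m/4$.} Let $i=\lceil R_m/4\rceil$.
Then $k+i$ is admissible and $i\le(m+4)/4<m/2$. Put
$M(a)=\max_{v\le w}\binom av$. We claim that $M(a-2)\le M(a)/3$ for
$3\le a\le m$. If $w\le(a-2)/2$, then
\[
  \frac{M(a-2)}{M(a)}=\frac{(a-w)(a-w-1)}{a(a-1)}
  \le\Bigl(1-\frac wm\Bigr)^2<\frac{16}{49}<\frac13 .
\]
Otherwise both maxima are central binomial coefficients. Their ratio is
$b/(4b-2)$ with $b=\lceil a/2\rceil\ge2$, which proves the claim. Since
$L_{k+i}\le w$ and $L_{k+i}\le(m-2i)/2$, inequality \eqref{eq:R} gives
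\[
  B\le2^{k+i}V(m-2i,L_{k+i})\le2^{k+i}R_mM(m-2i)
  \le2^k\cdot4i\Bigl(\frac23\Bigr)^i\binom mw .
\]
As $i(2/3)^i<1$ for every positive integer $i$, this proves \eqref{eq:goal}.
\end{proof}

\begin{remark}[Arbitrary spectra]
The proofs of Lemma~\ref{lem:con} and of \eqref{eq:goal} apply to signed
designs with the two parities exchanged. Let $Z\subsetneq\{0,\dots,n\}$. Form
\eqref{eq:B} for each parity class not contained in $Z$, using the orders of
$Z$ in that class, and let $B^*$ be the least value obtained. Then the minimum
support of a nonzero real function on the cube with $J_q\equiv0$ for all
$q\in Z$ lies between $B^*/8$ and $2B^*$. Indeed, the conditions are rational
and linear, so we may take the function to be integer-valued. For the lower
bound, apply Theorem~\ref{thm:red} and \eqref{eq:goal} to whichever of
$f(x)\pm f(-x)$ is nonzero. For the upper bound, take the odd or even part of
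the product constructed in Lemma~\ref{lem:con}. Up to a constant factor, this
extends the minimum-support result of~\cite{Val21} for the cube from intervals
to all sets of orders.
\end{remark}

\begin{corollary}[Any $L$ orders]\label{cor:any}
We always have $D(n,Q)\ge2^L$. If $Q\subseteq[1,n/2]$, then $D(n,Q)\ge4^L$,
with equality only if $Q=\{1,3,\dots,2L-1\}$.
\end{corollary}

\begin{proof}
Take a reduced pair with $D(n,Q)=2^{k-1}\|h\|_0$. Note that
$\binom mw\ge2^w$. At most $k$ odd orders lie outside $[k,n-k]$, so for $w<m/2$
we get $D(n,Q)\ge2^{k+L_k}\ge2^L$. If $w=m/2$, then $n$ is even and $k$ is odd.
Only $k-1$ odd orders then lie outside $[k,n-k]$, and
$D(n,Q)\ge2^{k-1+L_k}\ge2^L$.

Now let $Q\subseteq[1,n/2]$, so that $\ell=L_k\ge L-\lfloor k/2\rfloor$. Put
$\eps=1$ for even $k$ and $\eps=0$ for odd $k$. Since
$k-1+\eps=2\lfloor k/2\rfloor$, it suffices to show that
$\|h\|_0\ge2^{2\ell+\eps}$. The $\ell$ orders $q-k$ with $q\in Q$ and $q\ge k$
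lie in $[0,m/2]$ and have the parity of $\eps$. If they are the first $\ell$
nonnegative integers of that parity, then all orders below $2\ell+\eps$ vanish
and Lemma~\ref{lem:trade} applies. Otherwise $\ell\ge1$ and
$m\ge4\ell+2\eps$. Lemma~\ref{lem:sym} then gives
\[
  \|h\|_0\ge2^\eps\binom m\ell\ge2^\eps(m/\ell)^\ell\ge2^{2\ell+\eps}.
\]
The last inequality is strict if $\eps=1$. The first is strict if $\eps=0$,
because either $w>\ell$ or $w=\ell<m/2$. So equality requires $Q$ to consist of
all odd orders below $k$ and the next $\ell$ odd orders.
\end{proof}

\section{Strength three and the main corollary}

The run size can be found exactly when one order follows an initial segment
after a gap.

\begin{proposition}[One isolated order]\label{prop:one}
Let $a\ge0$, let $q$ be odd with $2a+3\le q\le n/2$, and let $Q$ consist of $q$
and the first $a$ odd orders. Then
\[
  N(n,Q)=\min\{2^{q+1},\ 2^{2a+1}(n-q-2a)\}.
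\]
\end{proposition}

\begin{proof}
Put $\lambda=n-2q\ge0$ and $G_k=2^k(n-2k+\lambda)=2^{k+1}(n-q-k)$. The second
term of the minimum is $G_{2a}$, and $G_k$ is nondecreasing for $0\le k<n/2$.
Lemma~\ref{lem:con} with $k=2a$ gives $N(n,Q)\le G_{2a}$. The half-fraction
$\{x\in\Fpm^{q+2}:\prod_ix_i=1\}$, with a column repeated to reach $n$ factors,
gives $N(n,Q)\le2^{q+1}$.

For the lower bound, take a reduced pair and put $U=2^{k-1}\|h\|_1$. If $k>q$,
then $U\ge2^{q+1}$, since $\|h\|_1\ge2$ for even $k$.

Suppose that $2a\le k\le q$. Then $w\ge1$ and $\lambda=m-2(q-k)\le m$.
\begin{itemize}[nosep]
\item If $w=1<m/2$, then \eqref{eq:kraw} at $r=q-k$ gives $c_0=-\lambda c_1$.
  Hence $\|h\|_1\ge2(m+\lambda)$ and $U\ge G_k$.
\item If $2\le w<m/2$, then $m\ge5$ and
  $\|h\|_1\ge2\binom m2\ge4m\ge2(m+\lambda)$. Again $U\ge G_k$.
\item If $w=m/2$ and $k=q$, then $h$ has $J_0\equiv J_1\equiv0$.
  Lemma~\ref{lem:trade} gives $U\ge2^{q+1}$.
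\item If $w=m/2$ and $k<q$, then $k$ is odd, so $k-1\ge2a$ and
  $0\le\lambda\le m-4$. Hence
  $\|h\|_1\ge\binom m{m/2}\ge2m-2\ge m+2+\lambda$ and $U\ge G_{k-1}$.
\end{itemize}

Finally suppose that $k<2a$. Put $e=a-\lfloor k/2\rfloor\ge1$ and $m_0=n-4a$.
Then $L_k=e+1$, $0\le\lambda\le m_0-6$ and $m\ge m_0+4e-2\ge4(e+1)$. By
Lemma~\ref{lem:sym} and \eqref{eq:w},
\[
  U\ge4^{a-e}\binom m{e+1}
   =4^{a-e}\binom{m-e+1}2\prod_{i=0}^{e-2}\frac{m-i}{e+1-i}
   \ge4^{a-1}\binom{m_0+2}2 .
\]
Since $m_0^2-13m_0+50>0$, we have $\binom{m_0+2}2>4(2m_0-6)$. Therefore
$U>4^a(m_0+\lambda)=G_{2a}$.
\end{proof}

\begin{corollary}[Main corollary]\label{cor:main}
Suppose that a strength-$3$ design is not a foldover and has $J_q\equiv0$ for
some odd $q$ with $7\le q\le n/2$. Then
\[
  N\ge\min\{2^{q+1},\ 32(n-q-4)\}\ge96 .
\]
In particular, $J_7\equiv0$ alone excludes $N\in\{56,64\}$ when $n\ge14$, and
it forces $N\ge256$ when $n\ge19$.
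\end{corollary}

\begin{proof}
The design is $\{1,3,q\}$-free, so Proposition~\ref{prop:one} applies with
$a=2$. Moreover $n-q-4\ge q-4\ge3$.
\end{proof}

For these numbers of factors, the hypothesis $J_5\equiv0$ in~\cite{Eendebak}
and in the conjecture of~\cite{ESVG} is therefore unnecessary. So far we have
not used $J_2\equiv0$. For orders away from both ends, it costs one more factor
of $n$.

\begin{theorem}[Orthogonal designs]\label{thm:oa}
Fix $L\ge1$, and suppose that $\min(q,n-q)\ge(L+1)\log_2n$ for all $q\in Q$. As
$n\to\infty$, uniformly in $Q$, every $Q$-free design with $J_2\equiv0$ has
\[
  N\ge(1-o(1))\,n^{L+1}/L! .
\]
For large $n$ there is a $Q$-free even--odd design of strength $3$ with
$N\le2^{L+6}n^{L+1}$.
\end{theorem}

\begin{proof}
For the lower bound we may assume that $N\le n^{L+1}$. Apply
Theorem~\ref{thm:red} to the odd part of the design $f$. This gives a reduced
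pair, on a set $S$ of factors, with $2^{k-1}\|h\|_1\le n^{L+1}$. Hence
$m=n-O(\log n)$. For large $n$ we have $m\ge1$, so $\|h\|_1\ge2$ and
$k\le(L+1)\log_2n$. Thus $L_k=L$. Since $\binom mw\le2n^{L+1}$, we get
$L\le w\le L+1$ for large $n$.

Switch levels as in Theorem~\ref{thm:red}; this preserves $J_2\equiv0$. For
every $z\in\Fpm^S$ of weight $w$, some run now restricts to $z$ or to $-z$. The
columns are orthogonal, so
\[
  Nm=\sum_xf(x)\Bigl(\sum_{i\in S}x_i\Bigr)^2\ge\binom mw(m-2w)^2 .
\]
This gives the lower bound.

For large $n$, Lemma~\ref{lem:con} with $k=4$ gives a $(Q\cup\{1,3\})$-free
design with at most $16(2n)^L$ runs. Take a Sylvester--Hadamard matrix of order
$\mu$ with $n\le\mu<2n$, and keep $n$ columns. Call its rows
$z_1,\dots,z_\mu$, with $z_1=(1,\dots,1)$. Replace each run $x$ by two copies
of $x$ together with the componentwise products $\pm xz_i$ for $2\le i\le\mu$.
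This doubles every odd characteristic. The runs replacing $x$ contribute
$2x_ax_b\sum_iz_{ia}z_{ib}=0$ to the characteristic of $\{a,b\}$. So the new
design is $Q$-free, has strength $3$, and has at most $64n(2n)^L$ runs.

If all its positive even orders vanished, inversion would give
$f(x)+f(-x)=N/2^{n-1}$. For large $n$ this lies strictly between $0$ and $1$,
so the design is even--odd.
\end{proof}

\begin{remark}[Regular designs]
A regular $\{q\}$-free design has $N\ge2^{\min(q,n-q)-2}$; compare the bounds
for linear codes with a forbidden weight in~\cite{EFIN}. To see this, note that
its odd part is a multiple of a character on a coset of a subgroup, and is zero
elsewhere. The operations in the proof of Theorem~\ref{thm:red} preserve this
form. So the sets $u$ with $j_h(u)\ne0$ form an affine space over
$\mathbb F_2$. If one of them has $0<|u|<m$, then by symmetry this space
contains every set whose size has the parity of $|u|$. Thus $L_k=0$,
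$k>\min(q,n-q)$ and $N\ge2^{k-1}$. Otherwise $\|h\|_0\ge2^{m-1}$ and
$N\ge2^{n-k-2}\ge2^{n/2-2}$. For $q$ near $n/2$, regular designs therefore need
exponentially many runs, while Theorem~\ref{thm:oa} gives nonregular ones of
strength $3$ with $O(n^2)$ runs.
\end{remark}

\section{The divisibility theorem}

Let $\nu$ denote the $2$-adic valuation, and put
\[
  \omega(i)=\nu(4^i/i!),\qquad
  \omega^-(\ell)=\min_{i\ge\ell}\omega(i),\qquad
  \omega^+(\ell)=\max_{0\le i\le\ell}\omega(i).
\]
By Legendre's formula, $\omega(i)-i$ is the number of ones in the binary
expansion of $i$. Hence $\omega^-$ and $\omega^+$ both take the values
$0,2,3,5,5,7,8$ at $\ell=0,\dots,6$, and
\begin{equation}\label{eq:omega}
  \ell+1\le\omega^-(\ell)\le\omega^+(\ell)\le\ell+\log_2(\ell+1)
  \qquad(\ell\ge1).
\end{equation}

Let $y_A(s)=1$ if $A\subseteq s$, and $y_A(s)=0$ otherwise. A set
$\{a_1<a_2<\cdots\}\subseteq[n]$ is a \emph{ballot set} if $a_i\ge2i$ for all
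$i$. The following basis is due to Bier~\cite{Bier}, building on work of Frankl
and Wilson; we include a short proof.

\begin{lemma}[Ballot basis]\label{lem:bier}
For $0\le r\le n$, the functions $y_A$, with $A$ a ballot set and
$|A|\le\min(r,n-r)$, form a $\mathbb Z$-basis of the integer-valued functions
on the $r$-subsets of $[n]$.
\end{lemma}

\begin{proof}
There are $\binom ni-\binom n{i-1}$ ballot sets of size $i\le n/2$. So we have
$\binom nr$ functions, and it suffices to prove that they span. Subsets of
ballot sets are ballot sets, and
$y_A([n]\setminus s)=\sum_{A'\subseteq A}(-1)^{|A'|}y_{A'}(s)$. By taking
complements we may assume $r\le n/2$, and the case $r=0$ is trivial. By
induction on $n$, a given function can be matched on the sets avoiding $n$
using ballot sets $A\subseteq[n-1]$ with $|A|\le r$. The error on the sets
containing $n$ can then be corrected using functions $y_{A\cup\{n\}}$ with
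$|A|\le r-1$. These sets $A\cup\{n\}$ are ballot sets because $n\ge2r$.
\end{proof}

\begin{theorem}[Divisibility]\label{thm:div}
Let $Q\subseteq[1,n/2]$ with $L\ge1$, and let $p\in[n]\setminus Q$ be odd. Put
$Q(b)=\{q\in Q:q\ge b\}$ and
\[
  E^\pm=\min_{0\le b\le p}\Bigl(b+\omega^\pm(|Q(b)|)
        +\sum_{q\in Q(b)}\nu\Bigl(\frac{p-q}2\Bigr)\Bigr).
\]
Over all designs on $n$ factors with $J_q\equiv0$ for $q\in Q$, the greatest
common divisor of the characteristics of order $p$ is $2^E$, where
$L+1\le E^-\le E\le E^+$. We have $E^-=E^+$ for $L\le6$, and always
$E^+-E^-\le\log_2(L+1)-1$.
\end{theorem}

\begin{proof}
For $|s|=p$, the half-fraction $\{x:\chi_s(x)=1\}$ is one of these designs and
has characteristic $2^{n-1}$ at $s$. So the divisor is a power of two.

Let $\Lambda$ be the additive group generated by the polynomials
$4^i\binom ti$, $i\ge0$. For $\eps\in\{0,1\}$, compare coefficients in
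\[
  (1+2X)^{2t+\eps}=(1+2X)^\eps\sum_i4^i\binom ti(X+X^2)^i .
\]
The resulting change of basis is integral and unitriangular. Hence, for either
$\eps$, the polynomials $2^i\binom{2t+\eps}i$ also generate $\Lambda$. For
$|A|=b\le i$ we have
\begin{equation}\label{eq:incl}
  \sum_{T\supseteq A,\ |T|=i}2^{i}y_T(s)
  =2^by_A(s)\cdot2^{i-b}\binom{|s|-b}{i-b}.
\end{equation}
For odd $r$ put $t_b(r)=\lfloor(r-b)/2\rfloor$. Then $r-b=2t_b(r)+\eps$, where
$\eps$ depends only on $b$. Define the monic integer polynomial
\[
  W_b(t)=\prod_{q\in Q(b)}(t-t_b(q)),\qquad\text{so that}\qquad
  W_b(t_b(p))=\prod_{q\in Q(b)}\frac{p-q}2 .
\]

\emph{Lower bound.} We have
$\chi_s(x)=\prod_{i:x_i=-1}(1-2y_{\{i\}}(s))$. For odd $|s|$ also
$\chi_s(x)=-\chi_s(-x)$, and one of $\pm x$ has weight at most $n/2$. So on odd
sets
\[
  j_f(s)=\sum_{|T|\le n/2}\alpha_T\,2^{|T|}y_T(s),\qquad\alpha_T\in\mathbb Z .
\]
For each size of $T$, expand $T\mapsto\alpha_T$ in the basis of
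Lemma~\ref{lem:bier}. By \eqref{eq:incl}, on odd sets
\begin{equation}\label{eq:expand}
  j_f(s)=\sum_{A\text{ ballot}}2^{|A|}y_A(s)\,P_A\bigl(t_{|A|}(|s|)\bigr),
  \qquad P_A\in\Lambda .
\end{equation}
Let $q\in Q$. On $q$-sets the $y_A$ with $|A|>q$ vanish, and the others are
linearly independent because $q\le n/2$. Thus $J_q\equiv0$ forces
$P_A(t_b(q))=0$ whenever $b=|A|\le q$. Consequently $W_b$ divides $P_A$.

Now $P_A$ is an integer combination of the polynomials
$(4^i/i!)\,t(t-1)\cdots(t-i+1)$. Dividing a falling factorial by $W_b$ gives a
quotient in $\mathbb Z[t]$, and this quotient is zero if $i<|Q(b)|$. So every
coefficient of $P_A/W_b$ has valuation at least $\omega^-(|Q(b)|)$. For
$|s|=p$, only sets with $|A|\le p$ contribute to \eqref{eq:expand}, and each
term has valuation at least $E^-$.

\emph{Upper bound.} Let $b\le p$, choose a $b$-set $A$, and put
$P=2^{\omega^+(|Q(b)|)}W_b$. The polynomial $W_b$ is an integer combination of
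the $i!\binom ti$ with $i\le|Q(b)|$, so $P\in\Lambda$. By \eqref{eq:incl}, the
function $2^by_A(s)P(t_b(|s|))$ on odd sets is an integer combination of the
functions $2^{|T|}y_T(s)$. Each of these equals
$\prod_{i\in T}(1-\chi_s(e_i))$, where $e_i$ has its only entry $-1$ in
position $i$. Expanding the product shows that it gives the characteristics of
a signed design. By Lemma~\ref{lem:odd}, some design therefore has the odd
characteristics $2^by_A(s)P(t_b(|s|))$. They vanish at every order $q\in Q$,
through $y_A$ if $q<b$ and through $P$ if $q\ge b$. Evaluating at a $p$-set
containing $A$, and minimizing over $b$, gives $E\le E^+$.

Finally, $b+|Q(b)|\ge L$, and $b\ge2L\ge L+1$ if $Q(b)$ is empty. The remaining
assertions now follow from \eqref{eq:omega} and the values listed before it.
\end{proof}

For example, let $n\ge14$. For $Q=\{1,3,5,7\}$ and $p=9$ the formula gives the
divisor $256$ of~\cite{Eendebak}. For $Q=\{1,3,7\}$ and $p=5$ it gives $32$,
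whereas $Q=\{1,3\}$ gives $16$. So a vanishing order also constrains the orders
below it.

\section{Sharpness}

Neither bound in Corollary~\ref{cor:any} can be improved.

\begin{proposition}
Let $L\ge1$. If $Q=\{1,3,\dots,2L-1\}$ and $n\ge2L+1$, there is a $Q$-free
design with $4^L$ runs. If $n=2L+1$ and $Q$ consists of the $L$ odd orders
outside $\{L,L+1\}$, there is a $Q$-free design with $2^L$ runs.
\end{proposition}

\begin{proof}
For the first statement take the half-fraction
$\{x\in\Fpm^{2L+1}:\prod_ix_i=1\}$, as in~\cite{Eendebak}, and repeat a column.
Equal columns cancel in pairs, so the odd orders below $2L+1$ still vanish. For
the second statement, $k=L$ is admissible and has $L_k=0$, so
Lemma~\ref{lem:con} applies.
\end{proof}

The second design has an odd characteristic equal to $\pm2^L$. Hence the
hypothesis $Q\subseteq[1,n/2]$ cannot be removed, either from the bound $4^L$
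or from Theorem~\ref{thm:div}. Even under that hypothesis, $4^L$ need not
divide the odd characteristics. For $Q=\{3,7,11,15\}$ and $n\ge30$, the divisor
at order $1$ is only $32$, although every $Q$-free design has more than $256$
distinct runs.

\end{document}
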